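# When Plurality Elections Can Guarantee Proportional Seats: Geometry-Free Redistricting under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tucker-Foltz's cut-and-choose mechanism gives two parties proportional representation, but it assumes that all votes are known, and it threatens to overrule district majorities. This paper determines when both features can be avoided, for any fixed number $k$ of parties. The model is geometry-free: every partition into $D$ equal districts is legal, everyone votes, and the district population is a sufficiently large multiple of $k$. Suppose each party can rank the voters by loyalty but does not know how far down its support will reach. Then a deterministic mechanism with plurality elections guarantees each party its proportional share, up to $O_k(\log^2 D)$ seats, in all such elections at once. A lottery over maps reduces the expected loss to $O_k(1)$. More generally, suppose support swings separately in $b$ ranked groups, and any party with more than a fraction $m\ge\frac12$ of a district's vote must win it. Then a loss of $o(D)$ is achievable exactly when $b=o(D^{1/t})$, where $t=\lceil k(1-m)\rceil$. An expected loss of $O(b)$ is achievable exactly when $m\ge 1-1/k$.

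## 1 Introduction

A district map is drawn once and then used for years by an electorate that keeps changing its mind. Under plurality rule, the resulting seats can be far from the votes. In North Carolina in 2016, Republicans took 10 of 13 congressional seats with 53% of the vote [1]. With more parties the gap can be wider. In the United Kingdom in 2024, Labour won 63% of the seats with 34% of the vote.

One remedy is to change the election, so that a candidate can lose despite a local majority. Another is to have rival parties draw the map under rules that make them check each other. Tucker-Foltz [17] combines the two. One party draws the map, the other picks a threshold $m$, and a coin decides every district in which nobody exceeds a fraction $m$ of the vote. The equilibria are proportional up to rounding. However, the analysis covers two parties who know every vote, and the chooser may push $m$ arbitrarily close to 1. That paper closes by asking how to handle imperfect information, how to reduce the randomness, and how to admit more parties.

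This paper treats $m$ as a measure of departure from majority rule and finds how small it can be when votes are uncertain. As in [17], districts may have any shape and nobody abstains. The parties need not agree on their forecasts, and each is protected even if all the others collude.

The first finding is that ordinary elections suffice when each party's uncertainty lies along a single ranking of the voters. Given any $k$ rankings and sufficiently populous districts, one fixed map with $D$ districts gives every initial segment of every ranking a majority in its proportional number of districts, less $O_k(\log^2 D)$. For comparison, sorting the voters into boxes by their $k$ ranks can leave about $D^{1-1/k}$ districts straddling each cutoff.

The second finding is the exact asymptotic limit of this approach. Suppose each party's support can swing separately in $b$ ranked groups. For fixed $k$, and district populations that are large multiples of $k$, plurality elections can guarantee asymptotic proportionality if and only if $b^{\lceil k/2\rceil}=o(D)$. Raising the threshold lowers the exponent in steps. It reaches its minimum of 1 precisely at $m=1-1/k$. In this sense two parties never need to overrule a majority, while three or more sometimes do.

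### 1.1 Related literature

Districting protocols have mostly been studied for two parties and a known election. Examples are those of Landau, Reid, and Yershov [13] and of Pegden, Procaccia, and Yu [15]. The latter also observe that taking turns drawing districts is proportional up to rounding in the geometry-free model. Benadè, Procaccia, and Tucker-Foltz [5] allow two parties to predict different elections, and find a map giving each the rounded average of its best and worst outcomes. Bierbrauer and Polborn [6] design a two-party game, in which both parties assign voters to districts, that protects the legislative majority of the popular-vote winner. I know of no earlier proportionality guarantee for three or more parties with plurality elections and uncertain votes.

Modeling uncertainty by a ranking and an unknown cutoff is standard [10]. For one ranking, the sorted map is proportional up to rounding, and the achievable distributions of district medians are well understood [12]. Choosing $D$ *individuals* who represent several rankings is a permutation discrepancy problem [8, 14], and strategic versions arise in jury selection [9, 16]. The new difficulty in districting is that each seat needs its own majority, and no voter can be used twice.

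Balinski [2] and Aybas, Celebi, and Dutt [1] take the map as given and overrule local majorities to approach proportionality. Here the map is chosen so that large majorities need not be overruled.

### 1.2 Outline of paper

Section 2 gives the model, the theorems, and a two-party example. Section 3 contains the proofs. Section 4 discusses forecast errors, the dependence on $k$, and open questions.

## 2 Redistricting with Uncertain Elections

### 2.1 Setting

A state has a set $V$ of $N=Dn$ voters. A *map* is any partition of $V$ into $D$ districts of size $n$. There are $k\ge2$ parties. An *election* is a partition $(X_1,\dots,X_k)$ of $V$ into their supporters, and the *quota* of party $i$ is $|X_i|/n$.

A *forecast* for party $i$ arranges the voters into at most $b$ disjoint ordered lists. An election *fits* the forecast if $X_i$ meets each list in an initial segment. The lists might be regions or demographic groups, each ordered by loyalty. A forecast says nothing about where the cutoffs fall or how the other parties divide the remaining votes. The case $b=1$ includes both perfect information and a statewide swing of unknown size.

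A *mechanism* is a finite game, possibly with chance moves, played before the election. It may depend on $k,b,D,n$, but it does not know the forecasts. Its outcome is a map, together with a rule that names each district's winner as a function of the election. The mechanism has *threshold* $m\in[\frac12,1)$ if a party with more than $mn$ votes in a district always wins it. It is a *plurality mechanism* if every district goes to a party with the most votes there. Plurality mechanisms have threshold $\frac12$.

A mechanism has *loss* at most $\ell$ if every party $i$, for each forecast, has a strategy that wins at least
$$|X_i|/n-\ell$$
seats in expectation, in every election that fits the forecast and against all strategies of the other parties. It is *deterministic* if there are no chance moves and these strategies are pure. The guarantee then holds with certainty.

Such a guarantee also controls equilibria. Suppose risk-neutral parties share a distribution over elections that fit all of their forecasts. Since seats sum to $D$, in every Nash equilibrium each party's expected seat count is at most $\ell$ below, and at most $(k-1)\ell$ above, its expected quota.

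### 2.2 Statement of main results

The first mechanism has three steps.

1. Each party submits a forecast.
2. A map is computed from the submissions, as described in Section 3.1.
3. Each district holds a plurality election, with any tie-breaking rule.

**Theorem 1.** *If $D\ge2$ and $n\ge 32k2^k$, there is a deterministic plurality mechanism with loss at most $k^{O(k)}\,b^k\log^2D$.*

Drawing the map by lottery removes the dependence on $D$.

**Theorem 2.** *There is a randomized plurality mechanism with loss at most $C_kb^k$, where $C_k=2^{k-1+2^{k-1}}$. For three parties one may take $C_3=5$.*

The next theorem says how much uncertainty each threshold can tolerate.

**Theorem 3.** *Fix $k$ and $m\in[\frac12,1)$, and let $t=\lceil k(1-m)\rceil$. There are positive constants $c,C,n_0$, depending only on $k$ and $m$, with the following properties.*

*(a) If $b,D,n\ge n_0$, then every mechanism with threshold $m$, randomized or not, has loss at least $c\min\{D,b^t\}$.*

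*(b) If $k$ divides $n$, then some deterministic mechanism with threshold $m$ has loss at most $C(bD)^{t/(t+1)}$. For $m=\frac12$ it is a plurality mechanism.*

*Hence, if $n\ge n_0$ is a multiple of $k$ and $D\to\infty$, loss $o(D)$ is achievable with threshold $m$ if and only if $b=o(D^{1/t})$.*

**Theorem 4.** *There is a randomized mechanism with threshold $1-1/k$ and loss less than $b/k$.*

By Theorem 3(a), this is optimal in two ways when $b$, $D$, and $n$ are large. No threshold below 1 improves the order of the loss for $b\le D$. Every threshold below $1-1/k$ has $t\ge2$, and so forces a loss of order at least $b^2$ once $D\ge b^2$.

The mechanisms for Theorems 2, 3(b), and 4 designate one voter in each district as its *pivot*, and use the following *pivot rule*. The party for which the pivot votes wins if it has at least $(1-m)n$ votes in the district. Otherwise a party with the most votes wins. This rule has threshold $m$, since a party with more than $mn$ votes leaves fewer than $(1-m)n$ for anyone else. For $m=\frac12$ it is plurality, with the pivot breaking certain ties.

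### 2.3 An example with two parties

Suppose $k=2$ and $n$ is odd, and let each party submit an entire map. The two maps can be merged so that every submitted district supplies a majority of some final district. For instance, with nine voters in a square, let one party submit the rows and the other the columns. In the map
$$\begin{matrix}1&1&3\\1&2&2\\3&2&3\end{matrix}$$
district $j$ has two of its three voters in row $j$, and two in column $j$.

In general, form a bipartite multigraph whose vertices are the districts of the two maps, with one edge for each voter. It is $n$-regular, so by König's theorem it splits into $n$ perfect matchings. Let each voter in the first matching start a final district. A voter in the next $(n-1)/2$ matchings joins the starter with whom she shares a district of the first map. Every other voter joins the starter with whom she shares a district of the second map.

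Each final district has $n$ voters, including at least $(n+1)/2$ from each of its starter's two submitted districts. A party therefore wins at least as many seats as it has unanimous districts in its own map. It can cut each of its lists, from the top, into full districts and pool the remainders. This gives a deterministic plurality mechanism with loss less than $b$. For $b=1$, each party wins at least its quota rounded down, however the vote swings.

A third party breaks this construction by submitting the wrapped diagonals. In a large square, no district can draw half its voters from a row, half from a column, and half from a diagonal. Theorem 3(a) develops this obstruction. Theorem 1 avoids it by using the order within lists: a district may draw on any voters ranked above a cutoff.

## 3 Which Thresholds Suffice

Besides the minimax theorem, two known rounding tools are used. The first follows from the integrality of maximum flows.

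**Flow rounding.** Suppose voters are divided fractionally among bins, each voter contributing at most 1 in total. Then whole voters can be assigned, each to at most one bin to which she contributed, so that every bin receives its fractional total rounded down.

**Sparse rounding.** Let $y\in[0,1]^O$ for a finite set $O$, and take a family of subsets of $O$ in which each element lies in at most $d$ sets.

(i) (Beck and Fiala [4].) Some $Y\in\{0,1\}^O$ satisfies $|\sum_{o\in S}(Y_o-y_o)|\le d$ for every set $S$ in the family.

(ii) (Bansal [3, Theorem 1.2 and Section 1.3.1].) There is a random $Y\in\{0,1\}^O$ that always satisfies these bounds with $2d$ in place of $d$, and such that for all nonzero $a\in\mathbb R^O$ and all $\xi>0$,
$$\Pr[a\cdot(Y-y)\ge\xi]\le\exp\left(-\frac{c_0\,\xi^2}{\sum_o a_o^2y_o+\xi\|a\|_\infty}\right).$$
Here $c_0>0$ is an absolute constant.

### 3.1 Proof of the plurality results

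The core of Theorem 1 is a statement about a single map.

**Lemma 5.** *Let $D\ge2$ and $n\ge32k2^k$. For any $k$ rankings of $V$, there is a map in which every initial segment $X$ of every ranking holds at least a fraction $\frac12+\frac1{32k}$ of the voters in at least $|X|/n-k^{O(k)}\log^2D$ districts.*

*Proof.* Cut ranking $i$ into $D$ consecutive blocks of $n$ voters, and let $r_i(u)\in\{1,\dots,D\}$ be the block containing $u$. Put $\delta=\frac1{4k}$. Let $L$ be the least integer greater than $8k\ln D/(c_0\delta^2)$, and let $K=Ln$.

A *draft* is a pair $(\tau,\nu)$, where $\tau\in\{1,\dots,D\}^k$ and $\nu$ is a probability vector on $V$ with
$$\nu(u)\le\frac1K\ \text{ for all }u,\qquad \nu\{u:r_i(u)\le\tau_i\}\ge\frac12+\delta\ \text{ for all }i.$$
A draft is thus a fractional district, which party $i$ carries once its support covers its first $\tau_i$ blocks.

A *plan* gives some of the voters $e$ a draft $(\tau^e,\nu^e)$. It *fails* $e$ at $(i,x)$ if $r_i(e)\le x$, but $e$ either has no draft or has $\tau^e_i>x$. We construct plans with few failures, mix them so that no voter is overused, select at most $D$ drafts, and turn those into districts.

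**Step 1: drafts within a given set.** Let $M=(4k^2+1)^k$. We claim that for every $A\subseteq V$, there is a plan for the voters of $A$, with all drafts supported in $A$, that fails at most $4MK$ of them at each $(i,x)$.

Let $\Lambda$ be the set of probability vectors in $\mathbb R^k$ whose entries are multiples of $1/(4k^2)$. Then $|\Lambda|\le M$. For each $\lambda\in\Lambda$, fix a coordinate $i(\lambda)$ whose entry is at least $1/k$. Define the *score*
$$s_{\lambda,\tau}(u)=\sum_{i:\ r_i(u)\le\tau_i}\lambda_i.$$

Suppose no draft $(\tau,\nu)$ with a given $\tau$ is supported in $A$. Then some $\lambda\in\Lambda$ has the following property:
$$\text{fewer than $K$ voters $u\in A$ have }\ s_{\lambda,\tau}(u)\ge\tfrac12+2\delta.\tag{1}$$
This is trivial if $|A|<K$. Otherwise, the minimax theorem gives a probability vector $\lambda$ under which every $\nu$ supported in $A$ with entries at most $1/K$ has mean score below $\frac12+\delta$. Applying this to uniform distributions on $K$ voters shows that fewer than $K$ voters score at least $\frac12+\delta$. Rounding $\lambda$ to a point of $\Lambda$ changes each score by at most $k/(4k^2)=\delta$, which gives (1).

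Now run the following procedure separately for each $e\in A$, starting from $\tau=(r_1(e),\dots,r_k(e))$.

- If some draft with this $\tau$ is supported in $A$, give it to $e$ and stop.
- Otherwise choose $\lambda\in\Lambda$ satisfying (1), let $i=i(\lambda)$, and say that $e$ *stalls at* $(\lambda,\tau_i)$. If $\tau_i=D$, stop without a draft. If not, increase $\tau_i$ by one and repeat.

The key point is that at most $2K$ voters stall at any one pair $(\lambda,x)$. Let $e$ and $e'$ both stall there, with current vectors $\tau$ and $\tau'$. For each $j$, either $r_j(e')\le r_j(e)\le\tau_j$ or $r_j(e)\le r_j(e')\le\tau'_j$. So $\lambda_j$ is counted in at least one of $s_{\lambda,\tau}(e')$ and $s_{\lambda,\tau'}(e)$. For $j=i(\lambda)$ it is counted in both, because $\tau_j=\tau'_j=x$. Hence
$$s_{\lambda,\tau}(e')+s_{\lambda,\tau'}(e)\ge1+\tfrac1k=2\left(\tfrac12+2\delta\right).$$
One of the two voters is therefore among the fewer than $K$ high scorers of the other. If $a$ voters stall at $(\lambda,x)$, then $\binom a2\le a(K-1)$, so $a\le2K$.

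A voter who is failed at $(i,x)$ stalled at $(\lambda,x)$ or at $(\lambda,D)$ for some $\lambda$. There are at most $4MK$ such voters, as claimed. Fix one such plan for each set $A$.

**Step 2: balancing the use of voters.** The *load* of a plan on a voter $u$ is $\sum_e\nu^e(u)$. Put
$$\eta=\delta/4,\qquad J=2+\log_{1+\eta}(D/\eta),\qquad \Delta=1+4MLJ.$$
Note that $\Delta=k^{O(k)}\log^2D$.

Take any prices $h:V\to[0,\infty)$ with total $N$. At most $n$ voters have $h>D$, and we give them no drafts. Divide the others into at most $J$ classes: one with $h<\eta$, and one for each range $\eta(1+\eta)^j\le h<\eta(1+\eta)^{j+1}$ with $j\ge0$. Use the plan of Step 1 in each class.

The combined plan fails at most $\Delta n$ voters at each $(i,x)$. If $u$ and $e$ share a class, then $h(u)\le(1+\eta)h(e)+\eta$. Therefore
$$\sum_u h(u)\sum_e\nu^e(u)\le(1+2\eta)N.$$
Only finitely many plans arise in this way. By the minimax theorem, some lottery over them has expected load at most $1+2\eta=1+\delta/2$ on every voter.

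Let $O$ be the set of pairs consisting of a plan in this lottery and a voter who has a draft in it. For $o\in O$, let $(\tau^o,\nu^o)$ be that draft, and let $y_o$ be the plan's probability divided by $n$. Exactly $xn$ voters have $r_i\le x$, so for all $i$, $x$, and $u$,
$$\sum_oy_o\le D,\qquad\sum_{o:\ \tau^o_i\le x}y_o\ge x-\Delta,\qquad\sum_oy_o\,n\nu^o(u)\le1+\frac\delta2.\tag{2}$$
Average each $\nu^o$ over voters with the same vector $(r_1,\dots,r_k)$. This preserves (2) and the definition of a draft, and leaves at most $D^k$ distinct load constraints.

**Step 3: selecting drafts.** Let $d_0=\lceil\log_2D\rceil+1$. For each $i$ and each dyadic subinterval $I$ of $\{1,\dots,2^{d_0-1}\}$, take the set $\{o:\tau_i^o\in I\}$. Each $o$ lies in $d=kd_0$ of these sets. Apply sparse rounding (ii).

For a voter $u$, the coefficients $a_o=n\nu^o(u)$ are at most $1/L$, and $\sum_o a_o^2y_o\le(1+\delta/2)/L$. Taking $\xi=\delta/2$ gives
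$$\Pr\Big[\sum_oY_o\,n\nu^o(u)>1+\delta\Big]\le\exp(-c_0\delta^2L/8)<D^{-k}.$$
By a union bound, some outcome $Y$ has $\sum_oY_o\,n\nu^o(u)\le1+\delta$ for all $u$.

Select the drafts with $Y_o=1$. There are at most $D+2d$, so discarding at most $2d$ leaves at most $D$. Each interval $\{1,\dots,x\}$ is a disjoint union of at most $d_0$ dyadic intervals. Hence the number of remaining drafts with $\tau_i\le x$ is at least
$$x-\Delta-2d(d_0+1).\tag{3}$$

**Step 4: making districts.** For each remaining draft $(\tau,\nu)$, create a bin for every subset of $\{1,\dots,k\}$. Voter $u$ contributes $n\nu(u)/(1+\delta)$ to the bin for $\{i:r_i(u)\le\tau_i\}$. Each voter contributes at most 1 overall, so flow rounding applies.

Each draft receives at most $n$ whole voters. For every $i$, the number of them with $r_i\le\tau_i$ is at least
$$\frac{1/2+\delta}{1+\delta}\,n-2^k\ \ge\ \Big(\frac12+\frac\delta4\Big)n-2^k\ \ge\ \Big(\frac12+\frac1{32k}\Big)n.$$
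Complete these sets to a map arbitrarily. An initial segment $X$ of ranking $i$ contains its first $x=\lfloor|X|/n\rfloor$ blocks, so (3) proves the lemma. ∎

*Proof of Theorem 1.* A *cell* is an intersection of one submitted list from each party. There are at most $b^k$ cells. In each, set aside fewer than $n$ voters so that the number remaining is a multiple of $n$. Apply Lemma 5 to the $k$ induced rankings of those who remain. If they fill at most one district, no construction is needed. The voters set aside form the other districts.

Suppose party $i$ submits its forecast and the election fits it. Then $X_i$ meets what remains of each cell in an initial segment. So the party falls short of its quota by at most $k^{O(k)}\log^2D$ per cell, whatever the others submitted. ∎

*Proof of Theorem 2.* The parties submit forecasts, and the pivot rule is used with $m=\frac12$. Let $s=\lceil n/2\rceil$, so that $2(s-1)\le n-1$. Call a district with pivot $e$ *good* if, for each party, it contains $s-1$ voters who precede $e$ in that party's list containing $e$. In an election that fits its forecast, a party wins every good district whose pivot supports it.

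We first show that any set of more than $C_kb^k(n-1)$ voters contains a good district. More than $C_k(n-1)$ of them lie in one cell. Call this subset $A$, and note that $|A|\ge n$.

For distinct $u,e\in A$, the *pattern* of $u$ at $e$ is the set of parties that rank $u$ before $e$. Suppose that at some $e$, a pattern and its complement each occur at least $s-1$ times. Then $e$ and those $2(s-1)$ voters can be padded to a good district.

If there is no such $e$, label each voter by choosing, from each of the $2^{k-1}$ complementary pairs, a pattern that occurs at most $s-2$ times at her. Any two voters have complementary patterns at each other. If they have the same label, one of these two patterns is a chosen one. So if $a$ voters share a label, then $\binom a2\le a2^{k-1}(s-2)$, which gives $a\le2^{k-1}(n-1)$. There are $2^{2^{k-1}}$ labels, contradicting the size of $A$.

For $k=3$, it is enough that $|A|>5(n-1)$. Remove the first $s-1$ voters of $A$ in each ranking, leaving more than $6(s-1)$. Of any two who are left, one precedes the other in at least two rankings. By averaging, some remaining $e$ is so preceded by at least $3(s-1)$ voters, and $s-1$ of those precede her in the same two rankings. Adding the first $s-1$ voters of the third ranking and padding gives a good district.

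Now put $G=C_kb^k$. We may assume $G<D$. We construct a lottery over maps in which at most $G$ districts are not good and each voter is a pivot with probability exactly $1/n$. Party $i$ then expects $|X_i|/n$ supporting pivots, so its loss is at most $G$.

Fix any $h:V\to\mathbb R$ and sort the voters by decreasing $h$. Make the first $G$ voters the pivots of districts $1,\dots,G$, to be filled at the end. For $j=G+1,\dots,D$ in turn, consider the first $(j-1)n+1$ voters. At most $G+(j-1-G)n$ of them have been used. More than $G(n-1)$ are therefore free, and we take a good district among them as district $j$.

For every $j$, the $j$th pivot is among the first $(j-1)n+1$ voters. Her value of $h$ is thus at least the average over positions $(j-1)n+1,\dots,jn$. So the pivots have total value at least $\frac1n\sum_uh(u)$. Since $h$ was arbitrary, no hyperplane strictly separates $(\frac1n,\dots,\frac1n)$ from the pivot indicator vectors of these maps. It lies in their convex hull, which gives the lottery. ∎

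### 3.2 Characterizing the threshold

Throughout this section, $\theta=1-m$.

*Proof of Theorem 3(a).* Since $t-1<k\theta$, we can fix $\sigma$ with $(t-1)/k<\sigma<\theta$. Then fix $\gamma,p\in(0,1)$ so small that
$$\rho:=\frac{t-1+\gamma(k/\sigma)^{t+1}}{k\sigma}+\frac p{\theta(\theta-\sigma)}<1.$$
By Bertrand's postulate there is a prime $q$ between $\frac12\min\{b,D^{1/t}\}$ and $\min\{b,D^{1/t}\}$. Let $g=\lfloor\gamma n\rfloor$. If $n_0$ is large, then $q\ge k$ and $g\ge\gamma n/2$.

We use the standard polynomial construction of an orthogonal array. Choose a set $H$ of $gq^t\le N$ voters. Label them by the polynomials $f$ of degree less than $t$ over $\mathbb F_q$, using each label $g$ times. Party $i$ divides $H$ into $q$ *blocs* according to the value of $f(i)$. Any $t$ blocs of distinct parties have exactly $g$ voters in common.

The forecast of party $i$ has its blocs as lists, with $V\setminus H$ appended to one of them. Define a random election $\omega_i$ that fits this forecast. Each of party $i$'s blocs votes for it independently with probability $p$, and everyone else votes for one fixed rival. The expected quota of party $i$ is $p|H|/n$. With threshold $m$, it can win a district only if it has at least $\theta n$ votes there.

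Fix any district $Q$, and let $z=|Q\cap H|/n\le1$. Give each bloc $B$ the weight $w_B=|B\cap Q|/n$, and call it *heavy* if $w_B\ge\sigma$. Let $r$ be the number of heavy blocs over all parties, so $r\le k/\sigma$. At most $r^tg$ voters lie in $t$ or more heavy blocs, and each lies in at most $k$. Summing the weights of the heavy blocs gives
$$r\sigma\le(t-1)z+k(k/\sigma)^t\gamma.$$
If $r\ge1$, then $z\ge\sigma$. So in all cases
$$r\le\frac{t-1+\gamma(k/\sigma)^{t+1}}{\sigma}\,z.\tag{4}$$

In the election $\omega_i$, let $Z$ be the total weight of the non-heavy blocs of party $i$ that vote for it. Then $Z^2\le\sigma Z+R$, where $R$ is the sum of $w_Bw_{B'}$ over ordered pairs of distinct such blocs. By independence, $\mathbb E R\le p^2z^2\le p^2z$. If $Z\ge\theta$, then $R\ge\theta(\theta-\sigma)$. Markov's inequality therefore gives
$$\Pr[Z\ge\theta]\le\frac{p^2z}{\theta(\theta-\sigma)}.$$
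Party $i$ reaches $\theta n$ votes in $Q$ only if $Z\ge\theta$ or one of its heavy blocs votes for it. Summing over the parties and using (4),
$$\sum_i\Pr_{\omega_i}\big[\,|X_i\cap Q|\ge\theta n\,\big]\le pr+\frac{kp^2z}{\theta(\theta-\sigma)}\le\rho kpz.$$
Over the districts of any map, the right side sums to $\rho kp|H|/n$.

Now take a mechanism with loss at most $\ell$, and let every party play the strategy for its own forecast. This produces one distribution over outcomes. Under it, each party $i$ expects at least $p|H|/n-\ell$ seats in $\omega_i$. Adding these $k$ guarantees and comparing with the bound above,
$$\ell\ge(1-\rho)\,p\,|H|/n\ge(1-\rho)\,p\gamma\,2^{-t-1}\min\{b^t,D\}.\qquad\blacksquare$$

*Proof of Theorem 3(b).* We may assume $b^t\le D$, since otherwise the bound is trivial. Let $W=\lceil(bD)^{1/(t+1)}\rceil$, so that $W\ge b$. The mechanism asks each party to partition the voters into at most $2W$ blocs.

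Arrange the parties in a cycle. A *window* is a run of $t$ consecutive parties, so there are $k$ windows and each party lies in $t$ of them. A *cell* of a window is an intersection of one bloc from each of its parties. There are at most $k(2W)^t$ cells.

Each voter lies in $k$ blocs and $k$ cells. Apply sparse rounding (i) to the constant vector $1/n$, with $d=2k$. This selects a set of pivots such that every bloc or cell $S$ contains $|S|/n$ pivots, up to an error of $d$.

Give each window $T$ the number $a_T=n/k$, except that one window gets $n/k-1$. These numbers sum to $n-1$. Every voter who is not a pivot contributes $a_T/(n-1)$ to her cell for window $T$. If such a cell $S$ has $j$ pivots, the number of its other voters is
$$|S|-j\ge n(j-d)-j\ge(n-1)(j-2d).$$
The cell thus receives at least $a_T(j-2d)$. By flow rounding, each cell can give $a_T$ of its voters to each of its pivots, with at most $2d$ exceptions, and no voter is used twice.

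A pivot served by all $k$ of her cells now has a full district. For every party, this district contains at least $tn/k\ge\theta n$ voters from the pivot's bloc, counting the pivot. Divide all other voters into districts arbitrarily, choose any pivots for them, and use the pivot rule.

Party $i$ cuts each of its lists into consecutive blocs of $\lceil N/W\rceil$ voters, the last possibly shorter. This gives at most $W+b\le2W$ blocs. In an election that fits its forecast, at most one bloc per list is split. So all but $bN/W$ of its supporters lie in blocs that support it unanimously. It wins the district of every fully served pivot in those blocs. Its loss is therefore at most
$$\frac{bD}W+2Wd+2dk(2W)^t=O_k\big((bD)^{t/(t+1)}\big).$$

The last sentence of the theorem follows from (a) and (b), since $(bD)^{t/(t+1)}=D\,(b^t/D)^{1/(t+1)}$. ∎

The final mechanism imitates random-ballot voting [11], except that each district is built around the ballot drawn. It uses a stationary distribution to balance the draw, a device familiar from regret minimization [7].

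*Proof of Theorem 4.* Let $s=\lceil n/k\rceil$, so that $1+k(s-1)\le n$. Districts are formed in $D$ rounds. In each round, let $U$ be the set of unassigned voters.

1. For every $e\in U$, each party names at most $s-1$ *companions* in $U$.
2. Let $Q_e$ consist of $e$ and all her companions, padded to $n$ voters of $U$ by a fixed rule.
3. Consider the Markov chain on $U$ that moves from $e$ to a uniformly random member of $Q_e$. Draw $e$ from a stationary distribution $\pi$, and make $Q_e$ a district with pivot $e$.

The election uses the pivot rule with $m=1-1/k$.

Stationarity says that $\pi(u)=\frac1n\Pr[u\in Q_e]$ for each $u\in U$. So for every set $S$ of voters, whatever companions were named,
$$\Pr[e\in S]=\tfrac1n\,\mathbb E\,|Q_e\cap S|.\tag{5}$$

For each $e$, party $i$ names the first $s-1$ other unassigned voters on the list containing $e$, or all of them if there are fewer. Fix an election that fits its forecast, and let $S$ be its set of supporters on one list. Call a round *active* if it begins with at least $s$ members of $S$ unassigned. If the pivot of an active round lies in $S$, then so do her $s-1$ companions named by party $i$. The party then wins the district.

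The active rounds assign at least $|S|-(s-1)$ members of $S$ in total. Apply (5) conditionally on the history and sum over these rounds. The party expects at least $(|S|-s+1)/n$ wins with pivots in $S$. Summing over its lists bounds the loss by $b(s-1)/n<b/k$. ∎

## 4 Extensions

The proofs have some further consequences, and they leave several questions open.

**Forecast errors.** In [17], one stray voter in each stacked district can cost the cutter a constant fraction of the seats. The mechanism of Theorem 1 is more stable, because each district counted in its guarantee is carried with $n/(32k)$ votes to spare. Start from an election that fits a party's forecast, and let any $f$ of its supporters defect. Its guaranteed seat count falls by at most $32kf/n$.

**Several scenarios.** Lemma 5 does not require the rankings to come from different parties. Suppose there are two parties and $j$ competing rankings of the voters, perhaps estimated from $j$ past elections. Apply the lemma to these rankings and their reverses. If $n\ge64j4^j$, one map has a seats-votes curve within $O_j(\log^2D)$ seats of proportional along all $j$ rankings.

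**Many parties.** The constants in Theorems 1 and 2 must grow exponentially in $k$, even for $b=1$. Let $4^k$ divide $N$, label the voters evenly by $\{1,2,3,4\}^k$, and let $S_i$ be the voters whose $i$th coordinate is 1. Party $i$ ranks $S_i$ first, and considers the election in which everyone else supports a single rival.

Suppose $j$ of these sets each hold at least half of a district $Q$. Let $F(u)$ count how many of those $j$ sets contain $u$. By convexity,
$$n\,3^{j/2}\le\sum_{u\in Q}3^{F(u)}\le\sum_{u\in V}3^{F(u)}=N(3/2)^j,$$
so $j\le7\ln D$. Adding the $k$ guarantees as in Theorem 3(a), every plurality mechanism has loss at least $D/4-7D\ln D/k$. At $D=\lfloor e^{k/56}\rfloor$ this is at least $D/8$. The mechanism of Theorem 4 loses less than $1/k$ of a seat in the same setting.

**Sharper bounds.** The constants in Theorem 1 are far too large for real legislatures, so that result is asymptotic. The two-party merge, the three-party case of Theorem 2, and Theorem 4 have small constants. I do not know whether a deterministic plurality mechanism can have bounded loss for $k=3$ and $b=1$. Three permutations can have logarithmic discrepancy [14], but that lower bound does not directly apply to district majorities. Theorem 3 also leaves a gap in the rate at which the relative loss vanishes.

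**Geography and turnout.** The lower bounds remain valid under any restriction on legal maps. The mechanisms do not: they assign individual voters freely and assume that everyone votes. It is open how much of their guarantee survives when precincts are indivisible, districts must be compact, or turnout is itself uncertain.

## References

[1] Aybas, Y. C., O. Celebi, and S. Dutt. 2026. "Representation in District-Based Elections." arXiv:2602.12910.

[2] Balinski, M. 2008. "Fair Majority Voting (or How to Eliminate Gerrymandering)." *American Mathematical Monthly* 115 (2): 97–113.

[3] Bansal, N. 2019. "On a Generalization of Iterated and Randomized Rounding." *Proceedings of STOC*. arXiv:1811.01597.

[4] Beck, J., and T. Fiala. 1981. "'Integer-Making' Theorems." *Discrete Applied Mathematics* 3 (1): 1–8.

[5] Benadè, G., A. D. Procaccia, and J. Tucker-Foltz. 2023. "You Can Have Your Cake and Redistrict It Too." arXiv:2305.12079.

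[6] Bierbrauer, F. J., and M. Polborn. 2022. "Competitive Fair Redistricting." Working paper.

[7] Blum, A., and Y. Mansour. 2007. "From External to Internal Regret." *Journal of Machine Learning Research* 8: 1307–1324.

[8] Bohus, G. 1990. "On the Discrepancy of 3 Permutations." *Random Structures & Algorithms* 1 (2): 215–220.

[9] Cohen, A., A. Klement, Z. Neeman, and E. Solan. 2026. "Adversarial Selection." arXiv:2603.24727.

[10] Friedman, J. N., and R. T. Holden. 2008. "Optimal Gerrymandering: Sometimes Pack, but Never Crack." *American Economic Review* 98 (1): 113–144.

[11] Gibbard, A. 1977. "Manipulation of Schemes That Mix Voting with Chance." *Econometrica* 45 (3): 665–681.

[12] Kolotilin, A., and A. Wolitzky. 2024. "Distributions of Posterior Quantiles via Matching." arXiv:2402.17142.

[13] Landau, Z., O. Reid, and I. Yershov. 2009. "A Fair Division Solution to the Problem of Redistricting." *Social Choice and Welfare* 32 (3): 479–492.

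[14] Newman, A., O. Neiman, and A. Nikolov. 2012. "Beck's Three Permutations Conjecture: A Counterexample and Some Consequences." *Proceedings of FOCS*.

[15] Pegden, W., A. D. Procaccia, and D. Yu. 2017. "A Partisan Districting Protocol with Provably Nonpartisan Outcomes." arXiv:1710.08781.

[16] Takatsuji, E. 2026. "Selecting Proportional Juries." arXiv:2607.03980.

[17] Tucker-Foltz, J. 2018. "A Cut-And-Choose Mechanism to Prevent Gerrymandering." arXiv:1802.08351.
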